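# Discount factors and degree lower bounds for region of attraction estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korda, Henrion and Jones proposed to accelerate their sum-of-squares inner approximations of the region of attraction by using several discount factors at once. This work bounds the possible gain for polynomial systems constrained to a box or a ball in $\mathbb R^n$.

For the optimal value of the semidefinite program, the gain is at most polynomial. If the complement of the region has positive volume, any fixed vector of factors at a large order $k$ is matched, up to $1/k$, by any fixed single factor at order $k^{2n+8}$.

For the best feasible inner approximation, the gain can be exponential. For each $N\ge2$ we construct a planar system on which $N$ factors achieve a polynomially small volume error, while any $N-1$ factors, even if tuned to the order, converge only logarithmically. The gap in order is $k$ against $\exp(k^a)$, for any prescribed $a<1$. This is nearly the largest possible gap for fixed factors, since one factor at order $k^{3k}$ always suffices up to $1/k$.

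## 1 Introduction

The region of attraction (ROA) of a target set consists of the states whose trajectories reach the target without violating the constraints. It can be approximated by hierarchies of semidefinite programs (SDPs) built on sums of squares (SOS) [2, 3]. An infinite horizon is handled by a discount factor $\beta>0$ [4].

The inner approximations of Korda, Henrion and Jones [1] converge for every $\beta$, but their quality at a finite order depends on it. Section 6.1 of [1] therefore couples several factors in one SDP and predicts faster convergence. The present work asks how large this acceleration can be.

The rates known for discounted control problems [5, 6] are upper bounds for one fixed factor. The same differential inequality defines exponential barrier certificates, whose sensitivity to the constant was observed numerically in [7]. Vector versions of these certificates are studied in [8]. Exponential degree lower bounds are known for Lyapunov functions along families of systems [9]. We know of no earlier asymptotic comparison between different sets of discount factors.

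The contributions, for a box or ball constraint set, are the following.

- **Optimal values.** If the complement of the ROA has positive volume, all fixed vectors of factors are polynomially equivalent (Theorem 1). No regularity of the ROA is needed. In particular, extra factors cannot turn logarithmic convergence of the values into polynomial convergence.
- **Feasible sets.** On explicit planar systems, the best feasible inner approximation converges polynomially if every saddle has a discount factor equal to an odd multiple of its unstable eigenvalue. Otherwise it converges at an exactly logarithmic rate (Theorem 3). One additional factor can thus save an exponential in the order, which is nearly the maximum (Theorem 2).
- **Limits of constant factors.** On a system with three states, no number of constant factors beats a logarithmic rate, whereas one state-dependent factor gives a polynomial rate (Corollary 4).

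The lower bound for the planar systems comes from complex time. Near a linearizable saddle with opposite eigenvalues, a trajectory inside the ROA and a trajectory outside it lie on one complex annulus. The discounted inequality forces a certificate to be close to a single odd power on that annulus. The matching certificates approximate Koopman eigenfunctions, a known tool in stability analysis [10]. The result on optimal values uses Newman's polynomials [11].

Section 2 states the problem and Section 3 collects rules for SOS certificates. Section 4 treats the optimal values and Section 5 the inner approximations. Section 6 gives the separating examples. Two univariate constructions are deferred to the appendices.

### 1.1 Notation

We write $\mathcal Lv=\nabla v\cdot f$, and $\|v\|$ for the maximum of $|v|$ on the closed constraint set $\bar X$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the order $k$ or on the accuracy $\epsilon$. Unless stated otherwise, they may depend on the system and on the discount factors.

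## 2 Problem description

Let $\dot x=f(x)$ be a polynomial system on $\mathbb R^n$, for instance a closed loop. Let $X=\{g_X^i>0\ \forall i\}$ be the constraint set and $X_T=\{g_T^i>0\ \forall i\}\subset X$ the target, each given by finitely many polynomials.

**Assumption 1.** The set $X$ is a ball given by its quadratic inequality, or a bounded box given by its linear inequalities.

The ROA $X_0$ is the set of states that reach $X_T$ in finite time while staying in $X$. As in [1, Appendix A], the set $K=\bar X\setminus X_T$ is the union of the pieces $\{x\in\bar X:g_T^i\le0\}$. The boundary $X_\partial$ is the union of the pieces $\{x\in\bar X:g_X^i\le0\}$.

For $S\in\{\bar X,K,X_\partial\}$, let $Q_k(S)$ consist of the polynomials that have a representation $\sigma_0+\sum_j\sigma_jg_j$ for each piece of $S$. Here $g_j\ge0$ are the inequalities defining the piece, and the $\sigma_j$ are SOS of degree at most $2k$.

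A polynomial $v$ is a *$\beta$-certificate* if
$$\beta v-\mathcal Lv\ge0\ \text{ on }K,\qquad v\ge0\ \text{ on }X_\partial .$$
It has *order $k$* if $\deg v\le2k$ and these two polynomials lie in $Q_k(K)$ and $Q_k(X_\partial)$, respectively. For any certificate, $e^{-\beta t}v(x(t))$ is nonincreasing while $x(t)\in K$. Hence $v\ge0$ on $X\setminus X_0$ [1, Lemma 3].

For a vector $\boldsymbol\beta=(\beta_1,\dots,\beta_{n_\beta})$ of positive factors, the SDP of [1] is
$$
\begin{aligned}
d_k(\boldsymbol\beta)=\inf\ &\int_Xw\,dx\\
\text{s.t. }\ &v_i\text{ is a }\beta_i\text{-certificate of order }k,\\
&w-1-\textstyle\sum_iv_i\in Q_k(K),\quad w\in Q_k(\bar X),\quad\deg w\le2k .
\end{aligned}\tag{1}
$$
In [1] the sign of $w$ is constrained only on $K$. We constrain it on the whole domain of integration, since otherwise nothing bounds $w$ from below on $X_T$.

The inner approximation is $\{\sum_iv_i<0\}$. We study the *value gap* and the *best volume error*,
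$$\gamma_k(\boldsymbol\beta)=d_k(\boldsymbol\beta)-\operatorname{vol}(X\setminus X_0),\qquad
e_k(\boldsymbol\beta)=\inf\operatorname{vol}\Big\{x\in X_0\setminus X_T:\sum_iv_i(x)\ge0\Big\},$$
where the infimum is over $\beta_i$-certificates of order $k$. Neither quantity increases when $k$ grows or when a factor is added. Moreover $e_k\le\gamma_k$, because $w\ge1$ at every point of $K$ with $\sum_iv_i\ge0$.

## 3 Positivity certificates

Write $q\succeq r$ on $S$ if $q-r\in Q_l(S)$ for some $l$. The order $l$ will be tracked separately. This relation is preserved by sums and by multiplication with an SOS. For a univariate polynomial $P$ we have three rules.

- **(R1)** If $P\ge0$ on $[t_1,t_2]$ and $t_1\preceq q\preceq t_2$, then $P(q)\succeq0$. The endpoints may be infinite or equal.
- **(R2)** If $P'\ge0$ on $\mathbb R$ and $q\succeq r$, then $P(q)\succeq P(r)$.
- **(R3)** If $P''\ge0$ on $\mathbb R$, then $P(r)\succeq P(q)+P'(q)(r-q)$.

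Each rule multiplies the order by $O(\deg P)$.

For $t_1<t_2$, (R1) is the Markov–Lukács theorem [14]. The product $(t-t_1)(t_2-t)$ occurring there is a positive multiple of $(t-t_1)^2(t_2-t)+(t_2-t)^2(t-t_1)$. For $t_1=t_2$, note that $\pm g\succeq0$ implies $rg\succeq0$ for every polynomial $r$, since $4r=(r+1)^2-(r-1)^2$. Rules (R2) and (R3) follow from Taylor's formula with integral remainder, because nonnegative univariate polynomials are SOS and the SOS cone in a given degree is closed.

We also use the Remez inequality of Brudnyi and Ganzburg [12]. For measurable $E\subset\bar X$ and $\deg q\le2k$,
$$\|q\|\le(4n\operatorname{vol}X/\operatorname{vol}E)^{2k}\sup_E|q|.\tag{2}$$
Hence, with $c$ depending only on $X$,
$$|q|\ge(c\omega)^{2k}\|q\|\quad\text{outside a subset of }X\text{ of volume at most }\omega.\tag{3}$$

**Lemma 1.** If $\deg q\le2k$ and $M>Ck^{2n}\int_X|q|$, then $M\pm q\in Q_{Ck}(\bar X)$.

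**Proof:** Let $\mathcal P$ be the space of polynomials of total degree at most $2k$ for a ball, or of degree at most $2k$ in each variable for a box. Let $\Lambda$ be the sum of the squares of an $L^2(X)$-orthonormal basis of $\mathcal P$.

By Markov's inequality, each $r\in\mathcal P$ satisfies $|r|\ge\|r\|/2$ on a set of volume at least $ck^{-2n}$. This gives $\|\Lambda\|\le Ck^{2n}$ and $\int q^2\le\|q\|\int|q|\le Ck^{2n}(\int|q|)^2$.

Next, $\Lambda\preceq\|\Lambda\|$. For the unit ball, $\Lambda$ is a polynomial in $|x|^2$ and (R1) applies. For a box, $\Lambda$ is a product of univariate SOS, and (R1) applies to one factor at a time.

By Lagrange's identity, $(\int q^2)\Lambda-q^2$ is SOS. Therefore $q^2\preceq M^2$. Finally, $2M(M\pm q)=(M\pm q)^2+M^2-q^2$. $\square$

## 4 Optimal values

To merge the $v_i$ of (1) into one certificate, we must deal with cancellation. The objective bounds their sum from above, but an individual $v_i$ may be exponentially large and positive.

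We shall add up one polynomial $G$ over all partial sums of the $v_i$, so that each harmful term is outweighed by the term of the complementary sum. The following lemma, proved in Appendix A, provides $G$.

**Lemma 2.** Fix $\underline\beta,\bar\beta,\beta'>0$. Let $k$ be large, $M=2^{k^2}$ and $m=2k^{2n+4}$. There are univariate polynomials $G,U,h$ of degree $O(k^{2n+6})$ with the following properties.

1. On $\mathbb R$, $G$ and $U$ are nondecreasing, $U$ is odd and $h\ge0$. Also $0\le U(1)\le G(1)\le5$, and $G(t)\ge t^m/(2m)^2$ for $t\ge1$.
2. On $[-M,M]$, both $G$ and $H=\underline\beta(t-1)G'-\beta'G-\bar\beta h$ are at least $U-C$.
3. If $-M\preceq q\preceq M$ and $-M\preceq r\preceq M$, then $G'(q)(q-r)\succeq-h(q)-h(r)$. The order is multiplied by $O(k^{2n+6})$.

**Theorem 1.** Suppose that Assumption 1 holds and $\operatorname{vol}(X\setminus X_0)>0$. Fix a vector $\boldsymbol\beta$ and a scalar $\beta'>0$. Then, for all sufficiently large $k$,
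$$\gamma_k(\boldsymbol\beta)\ \ge\ \gamma_{k^{2n+8}}(\beta')-1/k .$$

**Proof:** Let $(v_1,\dots,v_{n_\beta},w)$ be feasible in (1). Since $v_i=0$, $w=1$ is feasible, we may assume $\int_Xw\le\operatorname{vol}X$. The relation $\succeq$ refers to $K$ unless stated otherwise.

*Normalization.* Put $S=\sum_iv_i$ and $B=k^{2n+1}$. Lemma 1 gives $S\preceq w\preceq B$. For $J\subset I=\{1,\dots,n_\beta\}$ define
$$t_J=1-\frac2B\sum_{i\in J}v_i .$$
On $X\setminus X_0$ all $v_i$ are nonnegative and $S\le B$, so $|t_J|\le1$ there. By (2), $\|t_J\|\le C^k$. By Lemma 1, $-M\preceq t_J\preceq M$.

Apply Lemma 2 with $\underline\beta=\min_i\beta_i$ and $\bar\beta=\sum_i\beta_i$. We have $t_J+t_{I\setminus J}=2(B-S)/B\succeq0$. Since $U$ is odd and nondecreasing, (R2) gives
$$U(t_J)+U(t_{I\setminus J})\succeq0.\tag{4}$$

*The differential inequality.* From $\mathcal Lv_i\preceq\beta_iv_i$ we obtain
$$\mathcal Lt_J\succeq\sum_{i\in J}\beta_i(t_J-t_{J\setminus i})
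=\underline\beta(t_J-1)+\sum_{i\in J}(\beta_i-\underline\beta)(t_J-t_{J\setminus i}).$$
Multiply by the SOS $G'(t_J)$, apply property 3, and sum over $J$. Each $h(t_J)$ occurs once for every $i\in I$, with total weight at most $\bar\beta$. For $\Phi=\sum_JG(t_J)$ this yields
$$\mathcal L\Phi-\beta'\Phi\succeq\sum_JH(t_J)\succeq\sum_JU(t_J)-C_1\succeq-C_1,$$
by property 2, (R1) and (4). Set
$$\epsilon=k^{-2},\qquad C_2=\max(C_1/\beta',\,5\cdot2^{n_\beta}),\qquad V=\epsilon\,(1-\Phi/C_2).$$
Then $\beta'V-\mathcal LV\succeq0$.

*The boundary.* On $X_\partial$ we have $t_J\preceq1$, hence $G(t_J)\preceq5$ by (R2), hence $V\succeq0$. So $V$ is a $\beta'$-certificate.

*The objective.* Apply property 2 and (4) to the sets $J\ne\emptyset,I$. Since $G(t_\emptyset)=G(1)\ge0$, this gives $\Phi\succeq G(t_I)-C$. We claim that
$$\frac{\epsilon}{C_2}G(t)\ge\frac B2(t-1)-C\epsilon\qquad\text{for all }t\ge-1 .$$
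For $t\le1+2\epsilon/B$, this follows from $G(t)\ge U(-1)-C\ge-5-C$. For larger $t$, it follows from
$$G(t)\ge\frac{(t-1)(1+2\epsilon/B)^{m-1}}{(2m)^2}\ge\frac{(t-1)e^k}{(2m)^2}.$$

Now $t_I\succeq-1$ and $\frac B2(t_I-1)=-S$. By (R1), $V\preceq S+C\epsilon$. Hence $(V,w+C\epsilon)$ is feasible in (1) for the single factor $\beta'$. Its order is $O(k^{2n+7})$, and its cost exceeds $\int_Xw$ by $O(k^{-2})$. $\square$

Since $\gamma_k$ is monotone in $k$ and in the set of factors, we obtain the following.

**Corollary 1.** Under the hypotheses of Theorem 1, if $\gamma_k$ is bounded by a negative power of $k$ for one fixed vector of factors, then this holds for every fixed vector. If $\gamma_k=\Theta((\log k)^{-a})$ for one fixed vector, then this holds for every fixed vector, with the same $a>0$.

## 5 Inner approximations

### 5.1 Reduction to one factor

Without the bound on $\sum_iv_i$ supplied by the objective, certificates can still be merged, at a higher cost.

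**Lemma 3.** Let $v_i\ne0$ be $\beta_i$-certificates of order $k$, and let $\beta'>0$ and $0<\tau<1$. There is a $\beta'$-certificate of order at most $Ck^{2n+1}/\tau$ that is negative at every point of $X$ where $v_i\le-\tau\|v_i\|$ for some $i$. The constant does not depend on $\tau$ or on the $v_i$.

**Proof:** By Lemma 1 we can scale the $v_i$ so that $\|v_i\|=ck^{-2n}$ and $v_i\preceq1$ on $\bar X$. Let $P(s)=1-\alpha(1-s)^m$, with $m$ odd and $m\ge2\beta'/\min_i\beta_i$. Then
$$\beta'P-\beta_isP'=\beta'-\alpha(1-s)^{m-1}\big(\beta'(1-s)+\beta_ims\big).$$
The expression multiplying $\alpha$ is at most $\beta'+\beta_i$ on $[0,1]$. For $s<0$ it is positive only when $|s|\le2\beta'/(\beta_im)$, and it is then at most $\beta'e^{2\beta'/\beta_i}$. So a constant $\alpha\in(0,1]$, independent of $m$, makes $\beta'P-\beta_isP'\ge0$ on $(-\infty,1]$ for all $i$.

By (R1),
$$\beta'P(v_i)-\mathcal LP(v_i)=(\beta'P-\beta_isP')(v_i)+P'(v_i)(\beta_iv_i-\mathcal Lv_i)\succeq0\quad\text{on }K.$$
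By (R2), $P(v_i)\succeq P(0)\ge0$ on $X_\partial$. Thus $\sum_iP(v_i)$ is a $\beta'$-certificate of order $O(km)$.

At the points in question its value is at most $n_\beta-\alpha(1+c\tau k^{-2n})^m$. This is negative for a suitable $m=O(k^{2n}/\tau)$. $\square$

**Theorem 2.** Under Assumption 1, fix $\boldsymbol\beta$ and $\beta'>0$. Then, for all sufficiently large $k$,
$$e_k(\boldsymbol\beta)\ \ge\ e_{k^{3k}}(\beta')-1/k .$$

**Proof:** Apply (3) to each nonzero $v_i$ with $\omega=1/(kn_\beta)$. Outside a set of volume $1/k$, the inequality $\sum_iv_i<0$ implies $v_i\le-\tau\|v_i\|$ for some such $i$, where $\tau=(c\omega)^{2k}$. Lemma 3 gives a certificate of order at most $Ck^{2n+1}(Ck)^{2k}\le k^{3k}$. $\square$

The rest of this section shows that an exponential cost is necessary.

### 5.2 A planar system

Fix $N\ge1$, an even integer $p\ge2$, and numbers $\lambda_1,\dots,\lambda_N>0$. Let $I_j=(j-1,j)$ and $y_j=j-\frac12$. Consider
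$$\dot x=a(y)\,x,\qquad\dot y=b(y)=b_0(y)\prod_{j=0}^N(y-j)^{p+1}\prod_{j=1}^N(y-y_j).\tag{5}$$
The polynomials $a$ and $b_0>0$ are chosen by interpolation so that
$$a(0)=\dots=a(N)=-1,\qquad a(y_j)=\lambda_j,\qquad b'(y_j)=-\lambda_j .$$
One can take $b_0=\ell^2+\prod_j(y-y_j)^2$ with a Lagrange interpolant $\ell$. The signs are consistent, because $b$ crosses zero upwards at the integers and downwards at the $y_j$. For $N=1$, $p=2$ and $\lambda_1=1$, an instance is
$$\dot x=\big(1-8(y-\tfrac12)^2\big)x,\qquad\dot y=64\,y^3(y-1)^3(y-\tfrac12).$$

Take $X=(-1,2)\times(0,N)$ and $X_T=(1,2)\times(0,N)$, both given by linear inequalities. The pieces of $K$ are the rectangle $[-1,1]\times[0,N]$ and the edges $x=2$, $y=0$ and $y=N$.

If $y(0)\in I_j$, then $y(t)\to y_j$, and a nonzero $x(t)$ eventually grows exponentially. The sign of $x$ is preserved, and $x$ decays when $y$ is an integer. Hence
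$$X_0\setminus X_T=(0,1]\times(I_1\cup\dots\cup I_N).$$

The points $(0,y_j)$ are saddles with eigenvalues $\pm\lambda_j$. The rate of convergence will depend on
$$\Delta(\boldsymbol\beta)=\max_j\,\min_i\ \operatorname{dist}(\beta_i/\lambda_j,\ 2\mathbb Z+1)\in[0,1].$$

### 5.3 Resonant factors

Define
$$\psi_j(y)=\exp\int_{y_j}^y\frac{\lambda_j-a(t)}{b(t)}\,dt\quad\text{for }y\in I_j,$$
and $\psi_j=0$ elsewhere. The integrand is regular at $y_j$. We have $b\psi_j'=(\lambda_j-a)\psi_j$, that is, $\mathcal L(x\psi_j)=\lambda_jx\psi_j$. Appendix B proves the following.

**Lemma 4.** On $I_j$ we have $\psi_j(y)\ge\exp(-C\operatorname{dist}(y,\mathbb Z)^{-p})$. For large $d$ there is a polynomial $\tilde\psi_j$ of degree at most $d$ with
$$\|\tilde\psi_j-\psi_j\|_{C^1[0,N]}\le\eta:=\exp(-cd^{p/(p+1)}).$$

These approximations give certificates that are very negative on most of the $j$-th cell.

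**Lemma 5.** Let $\epsilon$ be small and $d=\lceil C_1\epsilon^{-p-1}\rceil$, with $C_1$ a large constant. There are $\lambda_j$-certificates $v_j$ of order $O(d)$ such that $\|v_j\|\le C\eta^{-1/2}$, $v_j\le2$ on $X_0\setminus X_T$, and
$$v_j\le1-\eta^{-1/4}\quad\text{on}\quad\Omega_j=[\epsilon,1]\times[j-1+\epsilon,\ j-\epsilon].$$

**Proof:** Let $\chi(x)=x(1-(x/2)^d)^2$, $\phi=\chi(x)\tilde\psi_j(y)$ and $v_j=1-\eta^{-1/2}\phi$. Then
$$\mathcal L\phi-\lambda_j\phi=(x\chi'-\chi)\cdot a\tilde\psi_j+\chi\cdot\big(b\tilde\psi_j'+(a-\lambda_j)\tilde\psi_j\big).\tag{6}$$
In the second product, the two factors are $O(1)$ and $O(\eta)$ on $\bar X$. In the first product,
$$x\chi'-\chi=-2d\,x\,(x/2)^d\big(1-(x/2)^d\big).$$
This is $O(d2^{-d})$ on $[-1,1]$ and zero at $x=2$. On the edges $y=0$ and $y=N$ it is $O(d)$, while $\tilde\psi_j=O(\eta)$.

So on every piece of $K$, each product in (6) has the form $q(x)r(y)$ with $|q|\le q_0$ and $|r|\le r_0$, for positive numbers satisfying $q_0r_0\le Cd\eta$. The identity
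$$2q_0r_0(q_0r_0+qr)=(r_0q+q_0r)^2+r_0^2(q_0^2-q^2)+q_0^2(r_0^2-r^2)$$
and (R1) show that $qr\succeq-Cd\eta$ on that piece, with order $O(d)$. Hence $\lambda_jv_j-\mathcal Lv_j\succeq\lambda_j-Cd\eta^{1/2}\ge0$ on $K$.

On each of the four edges, $\phi\le C\eta$. For the edge $x=-1$ this uses $\chi(-1)<0$ and $\tilde\psi_j\ge-\eta$. Thus $v_j$ is a univariate polynomial that is nonnegative on the edge, plus a multiple of the equation of the edge. So $v_j\succeq0$ on $X_\partial$, with order $O(d)$.

The bound on $\|v_j\|$ is immediate. On $[0,1]$ we have $x/4\le\chi\le1$, so $\phi\ge-\eta$ and $v_j\le2$ there. On $\Omega_j$, Lemma 4 gives $\phi\ge\frac\epsilon4\exp(-C\epsilon^{-p})-\eta\ge\eta^{1/4}$ if $C_1$ is large. $\square$

### 5.4 Non-resonant factors

The obstruction is a statement about holomorphic functions on an annulus. It will be applied with the positive and negative real segments parametrizing trajectories on opposite sides of a saddle.

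**Lemma 6.** Let $\theta>0$, $R>1$ and $A\ge1$. Let $V$ be holomorphic near the annulus $1/R\le|s|\le R$, with $|V|\le e^A|V(1)|$ on it. At the real points of the annulus, suppose that $V$ is real and
$$sV'(s)\le\theta V(s),\qquad V(s)<0\ \text{ for }s>0,\qquad V(s)\ge0\ \text{ for }s<0 .$$
Then $\operatorname{dist}(\theta,2\mathbb Z+1)^2\le CA^3/R$, with $C$ an absolute constant.

**Proof:** Put $\rho=R/A^3$. The distance is at most $1$, so we may assume that $\rho$ exceeds a large absolute constant. Normalize so that $\max(|V(1)|,V(-1))=1$.

On each real segment, $|s|^{-\theta}V(s)$ is nonincreasing in $|s|$. By the sign conditions,
$$|V(s)|\le|s|^\theta\quad\text{on}\quad\Gamma=[-R,-1]\cup[1/R,1].$$
The same monotonicity gives $|V(R)|\ge R^\theta|V(1)|$, so $\theta\log R\le A$. The subharmonic function $u=\log|V|-\theta\log|s|$ therefore satisfies $u\le0$ on $\Gamma$ and $u\le2A$ on the annulus.

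With principal branches, let
$$\varphi(s)=\operatorname{Re}(1+s)^{1/3}+\operatorname{Re}(1-1/s)^{1/3}.$$
This function is continuous on the annulus and harmonic off $\Gamma$. Since $\operatorname{Re}z^{1/3}\ge\frac12|z|^{1/3}$, it is nonnegative, and it is at least $\frac12(R/2)^{1/3}$ on both boundary circles. The maximum principle gives $u\le4A(2/R)^{1/3}\varphi$.

On the circles $|s|=\rho^{\pm1}$ we have $\varphi\le2(2\rho)^{1/3}$, so $u\le8\cdot4^{1/3}<13$ there. By Cauchy's estimates, the real Laurent coefficients $V_l$ of $V$ satisfy
$$|V_l|\le e^{13}\rho^{-|l-\theta|}.$$
Let $m$ be an integer nearest to $\theta$. Then
$$\sum_{l\ne m}(1+|l-\theta|)\,|V_l|\le C\rho^{-1/2}.$$

Since $V(-1)-V(1)\ge1$, the integer $m$ is odd and $|V_m|\ge1/4$. The inequality $\theta V-sV'\ge0$ at $s=\pm1$ now gives $\pm(\theta-m)V_m\ge-C\rho^{-1/2}$. Hence $|\theta-m|\le C\rho^{-1/2}$. $\square$

We can now state the convergence rates for (5).

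**Theorem 3.** The following hold for the system (5).

- **(a)** If $\boldsymbol\beta$ is fixed and $\Delta(\boldsymbol\beta)=0$, then $e_k(\boldsymbol\beta)=O(k^{-1/(p+1)})$.
- **(b)** Let $\Delta=\Delta(\boldsymbol\beta)>0$ and $k\ge1$. Let $v_i$ be any $\beta_i$-certificates of degree at most $2k$, with or without SOS representations. Then
$$\operatorname{vol}\{(x,y)\in X_0\setminus X_T:\ v_i(x,y)\ge0\ \text{for all }i\}\ \ge\ c\,\Big(\log\frac{2kn_\beta}{\Delta}\Big)^{-1/p},$$
where $c$ depends only on the system.
- **(c)** If $\boldsymbol\beta$ is fixed and $\Delta(\boldsymbol\beta)>0$, then $e_k(\boldsymbol\beta)=\Theta((\log k)^{-1/p})$.

**Proof:** (a) For each $j$, some entry of $\boldsymbol\beta$ equals $m_j\lambda_j$ with $m_j$ odd. Take $v_j$ from Lemma 5. Multiplying its two inequalities by the square $v_j^{m_j-1}$ shows that $v_j^{m_j}$ is an $m_j\lambda_j$-certificate of order $O(\epsilon^{-p-1})$. Certificates sharing a factor can be added. For small $\epsilon$, the sum $\sum_jv_j^{m_j}$ is negative on $\bigcup_j\Omega_j$, which covers $X_0\setminus X_T$ up to volume $O(\epsilon)$.

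(b) In this part the constants depend only on the system. Fix $j$ attaining the maximum in $\Delta$. Let $\epsilon$ be small and $\Omega=(0,1)\times(j-\epsilon,j)$. Suppose that the points of $\Omega$ where some $v_i$ is negative have volume greater than $\epsilon/2$. By (3), there are an index $i$ and a point $z_0\in\Omega$ with
$$v_i(z_0)\le-(c\epsilon/n_\beta)^{2k}\|v_i\|<0.\tag{7}$$

*Coordinates at the saddle.* Put
$$\xi=x\psi_j(y),\qquad\zeta=(y-y_j)\exp\Big(-\int_{y_j}^y\Big(\frac{\lambda_j}{b(t)}+\frac1{t-y_j}\Big)dt\Big).$$
These are holomorphic coordinates near $(0,y_j)$ in which $\dot\xi=\lambda_j\xi$ and $\dot\zeta=-\lambda_j\zeta$. Fix a small $r>0$ such that the inverse map $\Psi$ is holomorphic near the bidisc $|\xi|,|\zeta|\le r$ and sends its real points into $(-1,1)\times I_j$. At these points $x$ has the sign of $\xi$.

*The trajectory of $z_0$.* On a fixed neighbourhood of $y=j$ we have $a\le-1/2$, so $x$ decreases there. Crossing $[j-2\epsilon,j-\epsilon]$ takes time at least $c\epsilon^{-p}$, because $|b|\le C\epsilon^{p+1}$ on that interval. After leaving the neighbourhood, the trajectory reaches $\zeta=r$ within a fixed time. It therefore arrives, without having met the target, at a point
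$$\Psi(r/R^2,\,r)\qquad\text{with}\qquad\log R\ge c\epsilon^{-p}.$$

*Complex time.* Define
$$V(s)=v_i\Big(\Psi\Big(\frac{rs}R,\frac r{Rs}\Big)\Big),\qquad1/R\le|s|\le R .$$
The substitutions $s=\pm e^{\lambda_jt}/R$ give two real trajectories in $K$. Hence $sV'\le\theta V$ on both real segments, with $\theta=\beta_i/\lambda_j$.

The positive segment continues the trajectory of $z_0$, so $V\le v_i(z_0)<0$ on it. The negative segment lies in $\{x<0\}$, outside $X_0$, so $V\ge0$ on it.

By Bernstein's growth inequality in each variable, $|v_i|\le C^k\|v_i\|$ on the image of the bidisc. In view of (7), Lemma 6 applies with $A=2k\log(Cn_\beta/\epsilon)$. It gives $R\le CA^3/\Delta^2$, and therefore
$$c\,\epsilon^{-p}\le C\log(2kn_\beta/\Delta)+C\log(1/\epsilon).$$
This is false for $\epsilon=c_1(\log(2kn_\beta/\Delta))^{-1/p}$ if the constant $c_1$ is small. For that $\epsilon$, all $v_i$ are nonnegative on at least half of $\Omega$.

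(c) The lower bound is (b). For the upper bound, apply Lemma 3 to the certificates of Lemma 5, with $\tau=\eta$ and $\beta'=\beta_1$. This gives volume error $O(\epsilon)$ at order $Cd^5/\eta\le\exp(C\epsilon^{-p})$. $\square$

## 6 Examples

### 6.1 A ladder of discount factors

Let $N\ge2$ and take $\boldsymbol\lambda=(10,1,0.1,\dots,10^{2-N})$ in (5). For $N=5$, this is the vector of discount factors used in the first numerical example of [1].

**Corollary 2.** For this system, the $N$ factors $\boldsymbol\lambda$ achieve volume error $\epsilon$ at order $O(\epsilon^{-p-1})$. For small $\epsilon$, any $N-1$ factors, even if they depend on $\epsilon$, require order at least $\exp(c\epsilon^{-p})$. In particular, $k^{3k}$ in Theorem 2 cannot be replaced by $\exp(k^a)$ for any $a<1$.

**Proof:** Suppose that $\beta/\lambda_j$ and $\beta/\lambda_l$, with $j<l$, are at distance less than $10^{-N}$ from odd integers $m$ and $m'$. Then $|10^{l-j}m-m'|<1$, which is impossible by parity. So one factor serves at most one saddle, and any $N-1$ factors have $\Delta\ge10^{-N}$. Now apply Theorem 3(a) and (b). For the last claim, choose $p$ with $p/(p+1)>a$. $\square$

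The optimal value of (1) does not reflect this gain.

**Corollary 3.** For the system (5) and every fixed $\boldsymbol\beta$, including those with $\Delta(\boldsymbol\beta)=0$, we have $\gamma_k(\boldsymbol\beta)\ge c(\log k)^{-1/p}$ for large $k$.

**Proof:** The set $X\setminus X_0$ has positive volume. Choose $\beta'$ with $\Delta(\beta')>0$. By Theorem 1, $\gamma_k(\boldsymbol\beta)\ge e_{k^{2n+8}}(\beta')-1/k$, and Theorem 3(b) applies. $\square$

### 6.2 An uncertain time scale

Take $N=1$ and $\lambda_1=1$, and add a constant state:
$$\dot x=z^2a(y)x,\qquad\dot y=z^2b(y),\qquad\dot z=0 .$$
The constraint and target sets are the boxes $X\times(1,2)$ and $X_T\times(1,2)$.

**Corollary 4.** For this system and all $k\ge2$,
$$\inf_{\boldsymbol\beta}e_k(\boldsymbol\beta)\ge c(\log k)^{-1/p},$$
where the infimum is over vectors of every length. With the single state-dependent factor $\beta=z^2$, the best volume error is $O(k^{-1/(p+1)})$.

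**Proof:** By Carathéodory's theorem for cones, $\sum_iv_i$ is a nonnegative combination of at most $(2k+1)^3$ of the $v_i$. So we may assume $n_\beta\le(2k+1)^3$. For fixed $z$, the polynomial $v_i(\cdot,\cdot,z)$ is a $(\beta_i/z^2)$-certificate for (5).

For $\delta\le1/2$, the set of $z\in(1,2)$ with $\operatorname{dist}(\beta_i/z^2,2\mathbb Z+1)<\delta$ has length at most $16\delta$. Indeed, it is empty if $\beta_i\le1/2$. Otherwise at most $2\beta_i$ odd integers are involved, and the derivative of $\beta_i/z^2$ has modulus at least $\beta_i/4$.

Take $\delta=1/(32n_\beta)$. Then the slices with $\Delta\ge\delta$ fill at least half of $(1,2)$. Theorem 3(b) and Fubini's theorem give the lower bound.

For the upper bound, use $(z-1)^2(z-2)^2v_1(x,y)$, with $v_1$ from Lemma 5. Its two inequalities are those of $v_1$ multiplied by squares, and both vanish on the new faces $z=1$ and $z=2$. $\square$

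## 7 Conclusion

For box and ball constraints, the effect of several discount factors depends on what is measured. When the complement of the ROA has positive volume, a fixed vector of factors improves the optimal values of [1] at most polynomially in the order. For the best feasible inner approximations, each additional factor can save an exponential, and the upper and lower bounds on this saving nearly agree.

Theorem 1 does not exclude polynomial gains, which may matter in practice, and its exponent is not optimized. The examples use linearizable saddles with exactly opposite eigenvalues, so no claim is made about generic systems. Theorem 3(a) exhibits good feasible points but does not say that a minimizer of (1) is one of them. The lower bounds apply to all feasible points, including the minimizers. It remains open to find a convex objective that always selects a nearly best inner approximation.

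## Appendix A

This appendix proves Lemma 2. Put $\delta=2^{-k}$ and consider the Newman-type product [11]
$$\nu(t)=\prod_{l=0}^{k^2+2}\Big(\frac{t+2^l}{1+2^l}\Big)^{2k}.$$
For $1\le t\le4M$, all the ratios $|2^l-t|/(2^l+t)$ are at most $1$, and one of them is at most $1/3$. Hence $\nu(-t)\le\delta\nu(t)$.

Define $F$ by $F''=t^m\nu$ and $F(0)=F'(0)=0$. It is convex and nonnegative on $\mathbb R$, and it has nonnegative coefficients. Its monomials have degrees between $m$ and $D:=\deg F\le2m$. Since $F''(1)=1$,
$$D^{-2}\le F(1)\le F'(1)\le1,\qquad mF\le tF'\le DF\quad(t\ge0).\tag{8}$$
Integrating $F''(-t)\le\delta F''(t)+\mathbb I_{[0,1]}(t)$ gives
$$|F'(-t)|\le1+\delta F'(t),\qquad F(-t)\le t+\delta F(t)\qquad(0\le t\le4M).\tag{9}$$

Let $L=2D(k^2+2)$ and $Z(t)=\int_0^t(s/2M)^L\,ds$. Define
$$U(t)=F(t)-F(-t),\qquad G=F+2\delta U+2t+Z,\qquad h(t)=3F(t)-4\delta tF'(-t)+t^2+2 .$$
Their degrees are $O(k^{2n+6})$.

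*Property 1.* The polynomial $U$ is odd with nonnegative coefficients, hence nondecreasing. Each of the four terms of $h$ is nonnegative on $\mathbb R$. The bounds at $t=1$ and for $t\ge1$ follow from (8) and $F(t)\ge F(1)t^m$.

Clearly $G'(t)\ge0$ for $t\ge0$. For $0\le t\le4M$, (9) gives
$$G'(-t)\ge2\delta F'(t)-(1+2\delta)\big(1+\delta F'(t)\big)+2\ge0 .$$
For $t\ge4M$ we have $|F'(-t)|\le t^D\le(t/2M)^L=Z'(-t)$, so again $G'(-t)\ge0$.

*Property 2.* Put $E(t)=1+\delta DF(|t|)$, and note that $\delta D\to0$ as $k\to\infty$. On $[-M,M]$, the functions
$$t^2,\quad Z,\quad(t-1)Z',\quad\delta U,\quad\delta(t-1)U',\quad\delta tF'(-t)$$
are $O(E)$. For $t^2$, use $\delta F(|t|)\ge\delta D^{-2}|t|^m\ge t^2$ when $|t|\ge2$. For the next two, use $2M2^{-L}\le1$. For the last three, use (8). By (8) and (9), $F$ and $(t-1)F'$ are also $O(E)$ on $[-M,0]$.

On $[-M,0]$ it follows that $G$ and $H$ are $O(E)$, while $U=-F(|t|)+O(E)$. So both $G-U$ and $H-U$ are at least $F(|t|)-CE\ge-C$.

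On $[0,M]$ we have $G\ge F\ge U$ and
$$H-U\ge\underline\beta(t-1)F'-\omega F-C,\qquad\omega=\beta'+3\bar\beta+2 .$$
Let $t_*=1+2\omega/(\underline\beta m)$. There are three cases.

- On $[0,1]$, both $F$ and $F'$ are at most $1$.
- On $[1,t_*]$, we have $(t-1)F'\ge0$ and $F\le t_*^D\le e^{4\omega/\underline\beta}$.
- For $t\ge t_*$, (8) gives $\underline\beta(t-1)F'\ge\underline\beta m(1-1/t)F\ge\omega F$.

In each case $H-U\ge-C$.

*Property 3.* Rule (R3) at the points $q$ and $-q$, together with $F\succeq0$, gives
$$F'(q)(q-r)\succeq-F(r),\qquad F'(-q)(q-r)\succeq2qF'(-q)-F(r).$$
Also $2(q-r)\succeq-q^2-r^2-2$. Since $Z'$ is a square, $Z'(q)(q-r)\succeq-2MZ'(q)\succeq-1$ by (R1).

Now $G'(q)=(1+2\delta)F'(q)+2\delta F'(-q)+2+Z'(q)$. Adding the four bounds yields
$$G'(q)(q-r)\succeq-(1+4\delta)F(r)+4\delta qF'(-q)-q^2-r^2-3\succeq-h(q)-h(r).\qquad\square$$

## Appendix B

This appendix proves Lemma 4. The rational function $(\lambda_j-a)/b$ has no pole in $I_j$. Near an endpoint $y_*$ of $I_j$ it equals $\kappa(z-y_*)^{-p-1}+O(|z-y_*|^{-p})$, with $\kappa>0$. In the sector of half-angle $\pi/(4p)$ at $y_*$ that points into $I_j$, we thus have
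$$\log\psi_j(z)=-\frac\kappa p(z-y_*)^{-p}+O(|z-y_*|^{1-p})\qquad\text{as }z\to y_* .$$
This gives the lower bound on $\psi_j$.

Since $p$ is even, $\operatorname{Re}(z-y_*)^{-p}\ge|z-y_*|^{-p}/\sqrt2$ in the sectors at both endpoints. Let $y\in I_j$ and $t=\operatorname{dist}(y,\mathbb Z)$. Then $\psi_j$ is holomorphic and bounded by $C\exp(-ct^{-p})$ on the disc of radius $ct$ around $y$. Cauchy's estimates give
$$|\psi_j^{(l)}(y)|\le C\,l!\,(ct)^{-l}\exp(-ct^{-p})\le(Cl^{1+1/p})^l\qquad(l\ge1).$$
All derivatives tend to zero at the endpoints, so the extension by zero is smooth and obeys the same bounds.

Jackson's theorem [13] states that, for $1\le l\le d/2$, a function $g\in C^l[0,N]$ is within $(C/d)^l\max|g^{(l)}|$ of a polynomial of degree less than $d$, where $C$ depends only on $N$. For $g=\psi_j'$ the error is at most $(Cl^{1+1/p}/d)^l$. This is at most $2^{-l}$ when $l=\lfloor cd^{p/(p+1)}\rfloor$ with $c$ small. Integrating the approximant from $0$ gives $\tilde\psi_j$. $\square$
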